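\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\bm{x}}\newcommand{\by}{\bm{y}}
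\newcommand{\bz}{\bm{z}}\newcommand{\bg}{\bm{g}}
\newcommand{\br}{\bm{r}}\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{e}}\newcommand{\bxi}{\bm{\xi}}
\newcommand{\one}{\bm{1}}

\title{Counting Arbitrary Motifs via Randomized Estimation\\
with $O(1/\epsilon)$ Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counts of small subgraphs, or motifs, are basic statistics of networks and of weighted matrices. When a symmetric matrix $\bA$ is available only through matrix-vector products, triangles can be counted by estimating $\tr(\bA^3)$, and Hutch++ reaches error $\epsilon\tr|\bA|^3$ with $O(1/\epsilon)$ products. Most motifs, such as the clique on four vertices, have no trace formula. We show that the same rate nevertheless holds for every motif. With $O(1/\epsilon)$ products, whatever the dimension, its count has an unbiased estimate whose error is $\epsilon$ times the largest count that the singular values of $\bA$ allow. For a motif with $m$ edges and no bridge, this error is $\epsilon\tr|\bA|^m$. We prove a matching lower bound against all adaptive algorithms for every motif of minimum degree at least two. The estimator extends to incomplete products, of which only a random subset of entries is observed. The main tool is a variance inequality derived from three edge-disjoint paths in the motif.
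\end{abstract}

\section{Introduction}

Triangles, cliques and other small subgraphs describe the local organization of a network~\cite{milo}. Their weighted versions also appear as the terms of diagrammatic expansions in statistics and physics. There the matrix is typically an inverse or a matrix function, which can be applied to a vector but cannot be formed.

Let $\bA$ be a real symmetric $N\times N$ matrix. A \emph{motif} is a connected multigraph $H$ with $m\ge1$ edges, loops allowed, and its count is
\[
\hom(H,\bA)=\sum_{\phi:V(H)\to[N]}\ \prod_{uv\in E(H)}A_{\phi(u)\phi(v)}.
\]
For a cycle the count is $\tr(\bA^m)$. Hutchinson's estimator~\cite{hutchinson,avron} approximates it within $\epsilon\tr|\bA|^m$ from $O(1/\epsilon^2)$ matrix-vector products, and Hutch++~\cite{hutchpp} needs only $O(1/\epsilon)$. Ghosh et al.~\cite{ghosh} recently adapted the triangle estimator to incomplete products, and they point to motif counting as the wider goal. The trace formula, however, does not extend. The count of the clique $K_4$ is not a function of the spectrum, and removing a dominant eigenspace does not split it into a known part and a small remainder, as it does for a trace.

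This paper shows that the Hutch++ rate does not depend on a trace formula. To state the error bound, call the components that remain after all bridges of $H$ are deleted the \emph{pieces} of $H$. A piece is a \emph{leaf} if it meets exactly one bridge. Let the leaves have $m_1,\dots,m_\ell$ edges, and put
\begin{equation}\label{eq:scale}
\beta_H(\bA)=
\begin{cases}
\tr|\bA|^m&\text{if $H$ has no bridge},\\[2pt]
\|\bA\|^{m-m_1-\dots-m_\ell}\prod_{j=1}^{\ell}\big(\tr\bA^{2m_j}\big)^{1/2}&\text{otherwise},
\end{cases}
\end{equation}
where $\tr\bA^0=N$. Up to a factor depending on $H$, this is the largest count of any symmetric matrix whose singular values are dominated by those of $\bA$ (Lemma~\ref{lem:scale}).

We establish the following results.
\begin{enumerate}
\item For every motif $H$, $O(1/\epsilon)$ products give an unbiased estimate of $\hom(H,\bA)$ with expected error at most $\epsilon\beta_H(\bA)$. The implied constant depends on $H$ alone (Theorem~\ref{thm:upper}).
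\item Every randomized adaptive algorithm needs $\Omega(1/\epsilon)$ products if some piece of $H$ contains a cycle and meets at most two bridges (Theorem~\ref{thm:lower}). This covers all motifs of minimum degree at least two, and all simple motifs on at most five vertices other than trees.
\item The same accuracy is attainable for the number of copies of $H$. If each entry of a product is observed only with probability $p$, then $O((1/\epsilon+\log N)/p)$ incomplete products suffice.
\end{enumerate}

Section~\ref{sec:estimator} defines a basic estimator, which has the Monte Carlo rate. Section~\ref{sec:analysis} bounds its variance, reduces that variance, and proves the two theorems. Section~\ref{sec:graphs} treats subgraph copies, incomplete products and unweighted graphs, and Section~\ref{sec:conclusion} concludes.

\subsection{Related work}

The closest algorithm is Hutch++~\cite{hutchpp}, which covers cycles. Lower bounds for trace estimation are given there and in~\cite{jiang}. Diagonal estimation~\cite{bekas} gives closed-walk counts at individual vertices; see~\cite{peltonen} for a recent use of such probing. An additive form of guarantee is unavoidable, since even detecting a triangle takes $\Omega(N/\log N)$ products with polynomially bounded integer vectors~\cite{sun}. We know of no earlier bound for general motifs, at the scale~\eqref{eq:scale}, that is independent of the dimension.

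Breaking an edge of a sum with a random sign vector is an old device. It underlies stochastic propagators in lattice field theory~\cite{dong} and sketches for database joins~\cite{dobra}, and related randomizations count subgraphs in data streams~\cite{kane}. The variance bounds for these sketches involve Frobenius norms or numbers of edges. To obtain spectral bounds we rely on Mingo and Speicher~\cite{mingo}, who determined the largest possible size of a sum associated with a graph of matrices. Lemma~\ref{lem:factor} is their factorization, in the form that we need. From Hutch++ we take the principle of treating a dominant part separately and sampling the rest. The new ingredients are the variance inequality of Lemma~\ref{lem:three} and the recursion over two-edge cuts in Proposition~\ref{pro:batch}.

\subsection{Notations}

Matrices and vectors are set in bold, $\be_i$ is a coordinate vector, and $\one$ is the all-ones vector. We write $\|\cdot\|$ for the spectral norm of a matrix and for the Euclidean norm of a vector or tensor. The Schatten norms are $\|\cdot\|_q$, the Frobenius norm is $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. A Rademacher vector has independent uniform $\pm1$ entries.

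For a set $W$ of vertices, $\partial W$ is the set of edges with exactly one end in $W$. A \emph{bridge} is an edge that lies on no cycle. Its \emph{sides} are the two vertex sets into which its removal splits its component.

Arithmetic is exact. A \emph{batch} is a set of products whose input vectors are all chosen before any of them is answered. The letters $C$ and $c$ denote positive constants that depend only on the motif, or on the underlying graph of the network under discussion. They may change from line to line.

\section{A new estimator for general motifs}\label{sec:estimator}

Our recursion places different matrices on different edges, so we work with the following objects. A \emph{network} $K$ is a multigraph with a finite index set $\cI_v$ at each vertex $v$ and a matrix $\bM_f\in\mathbb R^{\cI_u\times\cI_v}$ on each oriented edge $f=(u,v)$. An edge may be reversed by transposing its matrix. An assignment $\phi$ chooses $\phi(v)\in\cI_v$ for each $v$, and we set
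\[
w_K(\phi)=\prod_{f=(u,v)}[\bM_f]_{\phi(u)\phi(v)},\qquad
\val(K)=\sum_\phi w_K(\phi).
\]
The network is \emph{normalized} if all $\|\bM_f\|\le1$. A product with $K$ means a product with one $\bM_f$ or $\bM_f^\top$.

Let $I$ and $O$ be sets of vertices, called inputs and outputs, which may overlap. They define a linear map from tensors indexed by assignments on $I$ to tensors indexed by assignments on $O$:
\[
(K_{I\to O}\,\zeta)(o)=\sum_{\phi:\ \phi|_O=o}\zeta(\phi|_I)\,w_K(\phi).
\]
For single vertices $s$ and $t$ this is a matrix $K_{s\to t}$, and $\val(K)=\one^\top K_{s\to t}\one$.

Let $K$ be connected, fix a spanning tree, and let $\nu$ be the number of edges outside it. The \emph{tree estimator} $\widehat K$ is the random network obtained by the substitution
\[
\bM_f\ \longmapsto\ (\bM_f\bg_f)\,\bg_f^\top
\]
on every edge outside the tree, where the $\bg_f$ are independent Rademacher vectors. A rank-one edge only multiplies the weights of its two ends. Hence $\widehat K_{s\to t}\bx$ can be computed by passing vectors along the tree towards $t$ and multiplying them entrywise where they meet. This takes one product per edge. For a cycle, $\val(\widehat K)$ is Hutchinson's estimator.

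\subsection{Unbiasedness of the Estimator}

For a set $S$ of edges outside the tree, form $K^S$ by detaching each $f=(u,v)\in S$ from $v$ and giving it a new end $f^*$ with index set $\cI_v$. Let $Z_S$ consist of all these vertices $v$ and $f^*$. The network $K^S$ is connected, and
\begin{equation}\label{eq:cut}
\text{if $W\cap Z_S=\emptyset$, then $\partial W$ is the same in $K^S$ as in $K$.}
\end{equation}

\begin{lem}\label{lem:unbiased}
Let $F(K)=\sum_\phi a(\phi)w_K(\phi)$ for a fixed function $a$. Then $\ex F(\widehat K)=F(K)$ and
\[
\var F(\widehat K)\le\sum_{S\ne\emptyset}2^{|S|}\|D_S\|^2,
\qquad\text{where}\quad
D_S(z)=\sum_{\phi:\ \phi|_{Z_S}=z}a(\phi|_{V(K)})\,w_{K^S}(\phi).
\]
\end{lem}

\begin{proof}
Write $\bg_f\bg_f^\top=\bI+\bm\Delta_f$ and expand. This gives $F(\widehat K)=\sum_S\langle D_S,\bigotimes_{f\in S}\bm\Delta_f\rangle$, where $D_S$ is padded with zeros if several edges of $S$ point to the same vertex. The term $S=\emptyset$ is $F(K)$. The $\bm\Delta_f$ are independent and centered, so the other terms are centered and uncorrelated. For any $\bB$ we have $\ex\langle\bB,\bm\Delta_f\rangle^2=\sum_{i<j}(B_{ij}+B_{ji})^2\le2\|\bB\|_F^2$. The covariance of $\bigotimes_{f\in S}\bm\Delta_f$ therefore has norm at most $2^{|S|}$.
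\end{proof}

\section{Analysis of the algorithm}\label{sec:analysis}

\subsection{Technical Lemmata on Networks of Matrices}

Call $(K,I,O)$ \emph{admissible} if every component of $K$ meets both $I$ and $O$, and both sides of every bridge meet $I\cup O$.

\begin{lem}[after \cite{mingo}]\label{lem:factor}
If $(K,I,O)$ is admissible, then $K_{I\to O}$ is a composition of maps of two kinds:
\begin{itemize}
\item for each edge $f$, one multiplication of a single tensor index by $\bM_f$ or $\bM_f^\top$;
\item maps of norm at most one that do not depend on the matrices.
\end{itemize}
Each intermediate tensor has at most $C$ indices, and each index ranges over some $\cI_v$. In particular, $\|K_{I\to O}\|\le\prod_f\|\bM_f\|$.
\end{lem}

\begin{proof}
It suffices to treat one component. We construct an acyclic orientation in which every vertex is an input or has an incoming edge, and is an output or has an outgoing edge.

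Begin with a directed path, possibly of length zero, from an input to an output. Join each vertex of $I\cup O$ not yet reached to the reached part by a shortest path. Direct this path away from the new vertex if that vertex is an input, and towards it otherwise. The resulting tree contains $I\cup O$, and therefore contains every bridge.

While unused edges remain, choose one that touches the reached part. It lies on a cycle, which we follow until it first returns to the reached part. If the two ends of this path differ, direct it consistently with a topological order. If both ends equal $v$, split $v$ into two vertices joined by an edge $v'\to v''$ that carries the identity matrix. The vertex $v'$ inherits the incoming edges and the input role of $v$, and $v''$ inherits the outgoing edges and the output role. The new path runs from $v'$ to $v''$, and other unused edges at $v$ are attached to $v'$. Splitting does not change $K_{I\to O}$, and unused edges still lie on cycles.

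Finally, process the vertices in topological order. At $v$ there are $a\ge1$ incoming and $b\ge1$ outgoing indices, counting inputs and outputs. Apply $\sum_{i\in\cI_v}\be_i^{\otimes b}(\be_i^{\otimes a})^\top$, which has norm at most one, and then the matrices of the outgoing edges.
\end{proof}

\begin{lem}\label{lem:schatten}
If $K$ is connected and bridgeless with $m\ge1$ edges, then $|\val(K)|\le\prod_f\|\bM_f\|_m$.
\end{lem}

\begin{proof}
If $f=(u,v)$ carries $\bx\by^\top$, then $\val(K)=\by^\top(K-f)_{u\to v}\bx$, and $(K-f,u,v)$ is admissible. Lemma~\ref{lem:factor} and the singular value decomposition give $|\val(K)|\le\|\bM_f\|_1\prod_{f'\ne f}\|\bM_{f'}\|$, for complex matrices too. By multilinear complex interpolation~\cite[Theorem 4.4.1]{bergh} between Schatten classes, the tuples $(1/q_f)_f$ for which $|\val(K)|\le\prod_f\|\bM_f\|_{q_f}$ always holds form a convex set. This set contains the $m$ coordinate vectors, and hence their average.
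\end{proof}

Suppose that $H$ has bridges. Let $F_1,\dots,F_\ell$ be its leaves, let $t_j\in F_j$ be the end of the bridge that meets $F_j$, and let $\br_j=(F_j)_{t_j\to t_j}\one$ be the vector of counts of $F_j$ rooted at $t_j$. Let $H^\circ$ be $H$ with each $F_j$ replaced by the single vertex $t_j$. Then
\begin{equation}\label{eq:psi}
\hom(H,\bA)=\Psi(\br_1,\dots,\br_\ell):=\sum_\phi w_{H^\circ}(\phi)\prod_j[\br_j]_{\phi(t_j)}.
\end{equation}
Each side of a bridge contains some $t_j$. Lemma~\ref{lem:factor}, with input $t_1$ and outputs $t_2,\dots,t_\ell$, therefore gives
\begin{equation}\label{eq:psibound}
|\Psi(\bx_1,\dots,\bx_\ell)|\le\|\bA\|^{m-m_1-\dots-m_\ell}\prod_j\|\bx_j\|.
\end{equation}

\begin{lem}\label{lem:scale}
We have $|\hom(H,\bA)|\le\beta_H(\bA)$. Conversely, some symmetric $\bB$ has singular values $\sigma_i(\bB)\le\sigma_i(\bA)$ for all $i$ and satisfies $\hom(H,\bB)\ge c\,\beta_H(\bA)$.
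\end{lem}

\begin{proof}
Write $\sigma_i=\sigma_i(\bA)$ and assume $\bA\ne0$. If $H$ is bridgeless, use Lemma~\ref{lem:schatten} and $\bB=\diag(\sigma_1,\dots,\sigma_N)$.

Otherwise, $\|\br_j\|^2$ is the count of two copies of $F_j$ glued at $t_j$. By Lemma~\ref{lem:schatten} it is at most $\tr\bA^{2m_j}$, which also holds for $m_j=0$. The upper bound follows from~\eqref{eq:psibound}. For the converse, let $\bw_j$ be the unit vector proportional to $(\sigma_i^{m_j})_i$, and put
\[
\bw=\be_1+\bw_1+\dots+\bw_\ell,\qquad
\bB=\diag(0,\sigma_2,\dots,\sigma_N)+\sigma_1\bw\bw^\top.
\]
Entrywise, $\bB$ dominates both $\diag(\sigma_1,\dots,\sigma_N)$ and $\sigma_1\bw\bw^\top$. The assignments that are constant on each leaf and equal to $1$ elsewhere thus contribute at least $\beta_H(\bA)$. Weyl's inequality gives $\sigma_i(\bB)\le\sigma_i$ for $i\ge2$, and $\sigma_1(\bB)\le C\sigma_1$. Divide $\bB$ by $C$.
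\end{proof}

The proof of the upper bound allows different matrices on different edges. With $N\times N$ matrices on the edges of $H$, it yields the bound of~\cite{mingo},
\begin{equation}\label{eq:ms}
|\val(K)|\le N^{r}\prod_f\|\bM_f\|,\qquad r=\max\{1,\ell/2\}.
\end{equation}

\subsection{Second Moment Calculation}

\subsubsection{General bounds}

\begin{pro}\label{pro:plain}
Let $K$ be a connected network with $m$ edges.
\begin{enumerate}
\item[(a)] If $K$ is normalized and $(K,s,O)$ is admissible, then $\ex\|\widehat K_{s\to O}\bx\|^2\le3^\nu\|\bx\|^2$.
\item[(b)] If $K$ is bridgeless and $m\ge1$, then $\var\val(\widehat K)\le(3^\nu-1)\prod_f\|\bM_f\|_{2m}^2$. Moreover, $\widehat\br=\widehat K_{t\to t}\one$ satisfies
\[
\ex\|\widehat\br\|^2\le3^\nu\prod_f\|\bM_f\|_{2m}^2,\qquad
\var(\by^\top\widehat\br)\le3^\nu\|\by\|^2\prod_f\|\bM_f\|^2.
\]
\end{enumerate}
\end{pro}

\begin{proof}
(a) Summing Lemma~\ref{lem:unbiased} over the output entries gives the bound $\sum_S2^{|S|}\|K^S_{s\to O\cup Z_S}\bx\|^2$. Each triple $(K^S,s,O\cup Z_S)$ is admissible by~\eqref{eq:cut}. Apply Lemma~\ref{lem:factor} and $\sum_S2^{|S|}=3^\nu$.

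(b) By~\eqref{eq:cut}, both sides of any bridge of $K^S$ meet $Z_S$. Gluing two copies of $K^S$ along a nonempty vertex set that contains $Z_S$ therefore gives a connected bridgeless network with $2m$ edges. Its value is at most $\prod_f\|\bM_f\|_{2m}^2$ by Lemma~\ref{lem:schatten}. For $F=\val$, the quantity $\|D_S\|^2$ is the value obtained by gluing along $Z_S$. For the entries of $\widehat\br$, the sum of the corresponding quantities is obtained by gluing along $Z_S\cup\{t\}$. This proves the first two bounds. For the third, $D_S=K^S_{t\to Z_S}\by$, and Lemma~\ref{lem:factor} applies.
\end{proof}

For a bridgeless motif, one sample thus has variance at most $(3^\nu-1)\tr\bA^{2m}$. For a cycle this is the classical bound $2\tr\bA^{2m}$. Averaging gives the rate $O(1/\epsilon^2)$, and the rest of the analysis improves it to $O(1/\epsilon)$.

\subsubsection{The variance at a core vertex}

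Attach an extra half-edge, or \emph{leg}, at $s$ and another at $t$. Call $(K,s,t)$ \emph{subcubic} if all degrees, legs included, are at most three. Call it a \emph{block} if it is subcubic, normalized, connected and bridgeless, and has at least two vertices. A block has no loops. A vertex $u$ of a block is a \emph{core vertex} if it belongs to no set $W\subseteq V(K)\setminus\{s,t\}$ with $|\partial W|=2$. In particular, $s$ and $t$ are core vertices.

For $\Lambda\subseteq\cI_u$, let $K[\Lambda]$ be $K$ with the index set of $u$ shrunk to $\Lambda$. If $u$ is $s$ or $t$, vectors are restricted or padded with zeros accordingly. The next lemma bounds the variance by a sum over the indices of a core vertex, and shows that the indices with large terms can be sampled.

\begin{lem}\label{lem:three}
Let $u$ be a core vertex of a block $(K,s,t)$. The spanning tree and the orientation can be chosen so that, for every nonempty set $S$ of edges outside the tree, there are matrices $\bP_i,\bQ_i$, $i\in\cI_u$, with the following properties.
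\begin{enumerate}
\item[(i)] For all $\bx$, $\by$ and $\Lambda\subseteq\cI_u$, the tensor $D_S$ associated with $\by^\top K[\Lambda]_{s\to t}\bx$ satisfies
\[
\|D_S\|^2\le\sum_{i\in\Lambda}\|\bP_i\bx\|^2\,\|\bQ_i\by\|^2.
\]
\item[(ii)] $\sum_i\|\bQ_i\by\|^2\le\|\by\|^2$.
\item[(iii)] Given a matrix $\bX\ne0$, one can use $C$ products to draw a random index that equals each $i$ with probability at least $c\,\|\bP_i\bX\|_F^2/\|\bX\|_F^2$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The tree.} Join both legs to a new vertex $\ast$. Since $K$ is bridgeless, Menger's theorem gives two edge-disjoint paths from $u$ to $\ast$. They share no interior vertex, because degrees are at most three. Their union in $K$ is a path from $s$ through $u$ to $t$, which we extend to a spanning tree. Orient the other edges so that none points to $u$. Then shrinking $\cI_u$ commutes with forming $K^S$.

\emph{Three paths.} Fix $S\ne\emptyset$ and write $Z=Z_S$. In $K^S$, join $\ast$ to the two legs, and also to each vertex of $Z$ by three parallel edges. We claim that every set $W\subseteq V(K^S)$ containing $u$ now has at least three boundary edges. This is clear if $W$ meets $Z$. Otherwise $W$ is a proper subset of $V(K)$, and by~\eqref{eq:cut} it has at least two boundary edges in $K^S$. A leg supplies a third if $W$ contains $s$ or $t$, and the definition of a core vertex supplies a third if it does not.

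The two paths in the tree form a flow of value two from $u$ to $\ast$. By the claim, an augmenting path raises its value to three, and it does not cancel flow on an edge into $\ast$. Hence $K^S$ contains three edge-disjoint paths, possibly of length zero, from $u$ to $s$, to $t$, and to a vertex of $Z$.

\emph{Three tensors.} Grow these paths into connected subgraphs $G_1,G_2,G_3$ that partition the edges of $K^S$, by repeatedly adding an unassigned edge to a subgraph that it touches. Together they cover all vertices. Then add the missing vertices of $Z$ to $G_3$ as isolated vertices. Let $B_j$ be the set of vertices of $G_j$ that also lie in another of the three subgraphs. Note that $u$ belongs to every $B_j$.

The triples $(G_1,s,B_1)$, $(G_2,t,B_2)$ and $(G_3,Z,B_3)$ are admissible. Indeed, the component of $u$ in each $G_j$ contains an input and an output. An isolated vertex added to $G_3$ lies in $G_1$ or $G_2$, so it is both an input and an output. Finally, suppose that a side $W$ of a bridge of $G_j$ contained no input and no output. Then $W$ would avoid $Z$ and the other two subgraphs, so it would have a single boundary edge in $K^S$. By~\eqref{eq:cut}, $K$ would have a bridge.

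For a unit tensor $\zeta$ on $Z$, put
\[
\psi_1=(G_1)_{s\to B_1}\bx,\qquad
\psi_2=(G_2)_{t\to B_2}\by,\qquad
\psi_3=(G_3)_{Z\to B_3}\zeta.
\]
Let $\psi_j^i$ be the slice of $\psi_j$ in which $u$ has index $i$. Define $\bP_i\bx=\psi_1^i$ and $\bQ_i\by=\psi_2^i$. Lemma~\ref{lem:factor} gives (ii), and also $\|\psi_3\|\le1$.

The number $\langle\zeta,D_S\rangle$ is the sum over $i\in\Lambda$, and over all remaining shared indices, of $\psi_1^i\psi_2^i\psi_3^i$. Every shared index occurs in two or three factors. If we fix those that occur in all three, the sum over the others is the trace of a product of three matrices, and it is bounded by the product of their Frobenius norms. Summing over the fixed indices and using Cauchy--Schwarz, we obtain
\[
|\langle\zeta,D_S\rangle|
\le\sum_{i\in\Lambda}\|\psi_1^i\|\,\|\psi_2^i\|\,\|\psi_3^i\|
\le\Big(\sum_{i\in\Lambda}\|\bP_i\bx\|^2\|\bQ_i\by\|^2\Big)^{1/2}.
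\]
Maximizing over $\zeta$ proves (i).

\emph{Sampling.} Let $\bxi$ be a Rademacher vector and let $\widehat G_1$ be an independent tree estimator of $G_1$. In the tensor $(\widehat G_1)_{s\to B_1}\bX\bxi$, contract each index other than that of $u$ with a fresh Rademacher vector. These vectors act as vertex weights, so the resulting vector $\bz\in\mathbb R^{\cI_u}$ costs one product per edge of $G_1$. The contractions preserve expected squared norms. Jensen's inequality and Proposition~\ref{pro:plain}(a) thus give
\[
\ex z_i^2\ge\|\bP_i\bX\|_F^2,\qquad \ex\|\bz\|^2\le C\|\bX\|_F^2.
\]
A polynomial $h$ of degree $d$ in independent signs satisfies $\ex h^2\le e^{2d}(\ex|h|)^2$~\cite[Theorem 9.22]{odonnell}. Hence $(\ex|z_i|)^2\ge c\,\ex z_i^2$. Output $i$ with probability $z_i^2/\|\bz\|^2$, or any index if $\bz=0$. By Cauchy--Schwarz, the overall probability of $i$ is at least $(\ex|z_i|)^2/\ex\|\bz\|^2$. This proves (iii).
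\end{proof}

\subsection{Variance Reduction}

Let $\bX$ have at most $T$ columns. A random matrix $\bZ$ is a \emph{$T$-accurate estimate} of $\bM\bX$ if, for every fixed $\bY$,
\begin{equation}\label{eq:accurate}
\ex[\bZ-\bM\bX]=0,\qquad
\ex\|\bZ\|_F^2\le C\|\bX\|_F^2,\qquad
\ex\langle\bY,\bZ-\bM\bX\rangle^2\le\frac{C}{T^2}\|\bX\|_F^2\|\bY\|_F^2.
\end{equation}
The error may be as large as $\bX$ in norm, but it is small in every fixed direction.

Such estimates compose. Let $\bM=\bM_k\cdots\bM_1$, where $k\le C$ and the factors are fixed and have norm at most one. Put $\bX_0=\bX$, and let $\bX_j$ satisfy~\eqref{eq:accurate} for $\bM_j\bX_{j-1}$, conditionally on the past. Then $\ex\|\bX_j\|_F^2\le C\|\bX\|_F^2$ and
\begin{equation}\label{eq:compose}
\bX_k-\bM\bX=\sum_{j=1}^k\bM_k\cdots\bM_{j+1}(\bX_j-\bM_j\bX_{j-1}).
\end{equation}
The summands are martingale differences, and pairing with $\bY$ tests the $j$-th error against a fixed matrix of norm at most $\|\bY\|_F$. Hence $\bX_k$ is $T$-accurate for $\bM\bX$.

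The next lemma accounts for all but $O(T)$ indices of a core vertex.

\begin{lem}\label{lem:peel}
Let $u$ be a core vertex of a block $(K,s,t)$, and let $\bX$ have at most $T$ columns. With $CT$ products in $C$ batches, one can find a random set $J\subseteq\cI_u$ with $|J|\le CT$ and a $T$-accurate estimate of $(K_{s\to t}-K[J]_{s\to t})\bX$. Here the expectations in~\eqref{eq:accurate} include the choice of $J$.
\end{lem}

\begin{proof}
Assume $\bX\ne0$. After rounding $T$ up and padding with zeros, $T$ is a power of two and $\bX$ has $T$ columns. For each nonempty $S$, draw $T$ independent indices by Lemma~\ref{lem:three}(iii). Let $J$ be the set of all indices drawn, and let $\Lambda=\cI_u\setminus J$. Since $xe^{-ax}\le1/a$ for $a>0$, every $S$ and $i$ satisfy
\begin{equation}\label{eq:miss}
\|\bP_i\bX\|_F^2\ \pr[i\in\Lambda]\le\frac{C}{T}\|\bX\|_F^2.
\end{equation}

We must estimate $K[\Lambda]_{s\to t}\bX$. Multiply the rows of a $T\times T$ Hadamard matrix by independent signs, and call its columns $\bxi_1,\dots,\bxi_T$. Each is a Rademacher vector, they are orthogonal, and $\sum_\tau\bxi_\tau\bxi_\tau^\top=T\bI$. Let $\widehat\bM_1,\dots,\widehat\bM_T$ be independent tree estimators of $K[\Lambda]_{s\to t}$, using the tree of Lemma~\ref{lem:three}, and put
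\[
\bZ=\frac1T\sum_{\tau=1}^T(\widehat\bM_\tau\bX\bxi_\tau)\,\bxi_\tau^\top.
\]
Given $J$ and the $\bxi_\tau$, the mean of $\bZ$ is exactly $K[\Lambda]_{s\to t}\bX$. Also $\|\bZ\|_F^2=T^{-1}\sum_\tau\|\widehat\bM_\tau\bX\bxi_\tau\|^2$, whose expectation is at most $C\|\bX\|_F^2$ by Proposition~\ref{pro:plain}(a).

By Lemmas~\ref{lem:unbiased} and~\ref{lem:three}(i), the conditional variance of $\langle\bY,\bZ\rangle$ is at most
\[
\frac{C}{T^2}\sum_{\tau=1}^T\sum_{S\ne\emptyset}\sum_{i\in\Lambda}
\|\bP_i\bX\bxi_\tau\|^2\,\|\bQ_i\bY\bxi_\tau\|^2.
\]
Average over the $\bxi_\tau$, using Cauchy--Schwarz and $\ex\|\bB\bxi_\tau\|^4\le3\|\bB\|_F^4$, and then average over $J$. This gives
\[
\frac CT\sum_{S\ne\emptyset}\sum_i\pr[i\in\Lambda]\,\|\bP_i\bX\|_F^2\,\|\bQ_i\bY\|_F^2
\le\frac C{T^2}\|\bX\|_F^2\|\bY\|_F^2,
\]
by~\eqref{eq:miss} and Lemma~\ref{lem:three}(ii).
\end{proof}

\begin{pro}\label{pro:batch}
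Let $K$ be normalized, let $(K,s,t)$ be admissible, and let $\bX$ have at most $T$ columns. A $T$-accurate estimate of $K_{s\to t}\bX$ can be computed with $CT$ products in $C$ batches.
\end{pro}

\begin{proof}
Replace each vertex of degree $d\ge4$, legs included, by a cycle of $d$ copies joined by identity matrices. Attach one of its edge ends or legs to each copy. This preserves $K_{s\to t}$ and admissibility. It therefore suffices to treat subcubic networks, which we do by induction on the number of vertices. A subcubic network with one vertex has no edge, and its map is the identity.

Suppose that $K$ has a bridge $f$. Then $f$ separates $s$ from $t$, and $K_{s\to t}$ is the composition of the map of one side, the matrix of $f$, and the map of the other side. With $f$ serving as a leg, both sides are smaller admissible subcubic networks. Apply the induction hypothesis and~\eqref{eq:compose}.

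Otherwise $K$ is a block. Apply Lemma~\ref{lem:peel} to its core vertices one after another, each time replacing the network by $K[J]$. We obtain a network $K'$ in which every core vertex has at most $CT$ indices. The sum of the estimates is $T$-accurate for $(K_{s\to t}-K'_{s\to t})\bX$. It remains to estimate $K'_{s\to t}\bX$, conditionally on $K'$.

Consider the maximal sets $W\subseteq V(K)\setminus\{s,t\}$ with $|\partial W|=2$. They cover exactly the non-core vertices. Every nonempty proper set of vertices has at least two boundary edges. If two of the maximal sets intersected, the inequality
\[
|\partial(W\cup W')|+|\partial(W\cap W')|\le|\partial W|+|\partial W'|
\]
would show that their union has exactly two boundary edges. The same would hold if they were disjoint and adjacent. By maximality they are therefore disjoint and non-adjacent, so their boundary edges end at core vertices.

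With its two boundary edges as legs, each $W$ induces a smaller subcubic network. This network is connected and admissible, because $K$ has no bridge. Composing its map with the matrices of the two boundary edges gives a matrix $\bM_W$ of norm at most one. By induction, for any $T'$, products of $\bM_W$ or $\bM_W^\top$ with at most $T'$ columns have $T'$-accurate estimates that cost $CT'$ products. Replace each $W$ and its boundary by one edge carrying $\bM_W$. The new network has the same map as $K'$, is connected and bridgeless, and has only core vertices.

Factor this map by Lemma~\ref{lem:factor}, and apply the factors in turn to $\bX$, carrying the column index along. The factors that do not depend on the matrices cost no products. When an edge matrix $\bM$ acts on an index, unfold the current tensor into a matrix $\bX'$ whose rows correspond to that index. It has at most $CT$ rows. Thus $\bX'=\bX''\bV^\top$, where $\bV$ has orthonormal columns and $\bX''$ has at most $T'=CT$ columns. Compute a $T'$-accurate estimate $\bZ$ of $\bM\bX''$, exactly if $\bM$ belongs to an original edge, and continue with $\bZ\bV^\top$. Since $\|\bX''\|_F=\|\bX'\|_F$ and $\|\bY\bV\|_F\le\|\bY\|_F$, the matrix $\bZ\bV^\top$ satisfies~\eqref{eq:accurate} for $\bM\bX'$. Now~\eqref{eq:compose} completes the induction. The number of steps and recursive calls depends only on the graph.
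\end{proof}

Multiplying an edge matrix by a positive number only rescales the output of this procedure. It can therefore be run without normalizing $K$, and without knowing the norms. Both inequalities in~\eqref{eq:accurate} then acquire the factor $\prod_f\|\bM_f\|^2$.

\subsection{Sample Complexity}

Proposition~\ref{pro:batch} involves spectral norms. To reach the scale~\eqref{eq:scale}, we apply it separately at each dyadic range of singular values.

\begin{lem}\label{lem:deflate}
Let $F$ be a bridgeless motif with $k$ edges, each carrying $\bA$, and let $\br=F_{t\to t}\one$. With $CT$ products in $C$ batches, one can compute unbiased estimates $\widehat h$ of $\hom(F,\bA)$ and $\widehat\br$ of $\br$ such that, for every fixed $\by$,
\[
\ex|\widehat h-\hom(F,\bA)|\le\frac CT\|\bA\|_k^k,\qquad
\ex\|\widehat\br\|\le C\|\bA\|_{2k}^k,\qquad
\ex|\by^\top(\widehat\br-\br)|\le\frac CT\|\bA\|_{2k}^k\|\by\|.
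\]
\end{lem}

\begin{proof}
Let $\Phi$ denote the scalar or the vector to be estimated, viewed as a multilinear function of the $k$ edge matrices. Put $q=k$ in the scalar case and $q=2k$ in the vector case. By homogeneity assume $\|\bA\|_q=1$, so that $\sigma_i(\bA^q)\le1/i$. Assume also $T=2^n$ with $n\ge1$.

\emph{Deflation.} Draw a standard Gaussian $N\times2T$ matrix $\bm\Omega$. For $1\le j\le n$, let $\bm\Pi_j$ be the orthogonal projector onto the span of the first $2^{j+1}$ columns of $\bA^q\bm\Omega$, and let $\bm\Pi_0=0$. Put
\[
\bR_j=(\bI-\bm\Pi_j)\bA,\qquad\rho_j=\|\bR_j\|,\qquad\bR=\bR_n,\qquad\bL=\bA-\bR.
\]
By~\cite[Theorem 10.6]{halko}, if $\bm\Pi$ projects onto the span of the images under $\bB$ of $2a\ge4$ standard Gaussian vectors, then
\[
\ex\|(\bI-\bm\Pi)\bB\|\le C\sigma_{a+1}(\bB)+Ca^{-1/2}\Big(\sum_{i>a}\sigma_i(\bB)^2\Big)^{1/2}.
\]
(The left side vanishes if $2a\ge N$.) For $\bB=\bA^q$ the right side is at most $C/a$. Jensen's inequality gives $\|\bA\bx\|^q\le\|\bA^q\bx\|$ for unit vectors $\bx$, and so
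\begin{equation}\label{eq:rho}
\ex\rho_j^q\le C2^{-j},\qquad0\le j\le n.
\end{equation}
The $\rho_j$ are nonincreasing. We have $\bR_j-\bR_{j+1}=\bU_j\bV_j^\top$, where $\bU_j$ has at most $2^{j+2}$ orthonormal columns, $\bV_j=\bA\bU_j$, and $\|\bV_j\|\le\rho_j$. These factors, and hence $\bL$, are known after $CT$ products. A product with $\bR_j$ or $\bR_j^\top$ costs one product with $\bA$.

\emph{Decomposition.} Expand $\Phi(\bL,\dots,\bL)$ using $\bL=\bA-\bR$. In every term that contains $\bR$, change the remaining copies of $\bA=\bR_0$ to $\bR_1$, one edge at a time, then to $\bR_2$, and so on up to $\bR_n$. The differences telescope, and we obtain
\[
\Phi(\bA,\dots,\bA)=\Phi(\bL,\dots,\bL)+\Phi(\bR,\dots,\bR)+\sum_{j=0}^{n-1}\Phi_j.
\]
Here $\Phi_j$ is a signed sum of at most $k2^k$ terms. In each of them one edge carries $\bR$, another carries $\bU_j\bV_j^\top$, and the rest carry $\bR$, $\bR_j$ or $\bR_{j+1}$.

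\emph{The first two terms.} The first is computed exactly without further products. In the vector case its norm is at most $\|\bL\|_{2k}^k\le1$, as in the proof of Lemma~\ref{lem:scale}. For the second, average $T$ tree estimators and use Proposition~\ref{pro:plain}(b), conditionally on $\bm\Omega$. In the scalar case the variance is at most $C\|\bR\|_{2k}^{2k}/T\le C\rho_n^q/T$. In the vector case the variance in a unit direction is at most $C\rho_n^q/T$, and the mean squared norm is at most $C$. By~\eqref{eq:rho}, the expected error is at most $C/T$ in both cases.

\emph{The mixed terms.} In a term of $\Phi_j$, subdivide the edge carrying $\bU_j\bV_j^\top$ by a new vertex $s$, indexed by the columns of $\bU_j$. The resulting network $K$ is connected and bridgeless, and the product of its edge norms is at most $\rho_n\r_{j}^{\,k-1}$ with $\r_j=\rho_j$. The term equals $\one^\top K_{s\to s}\one$ in the scalar case and $K_{s\to t}\one$ in the vector case, where $\|\one\|^2\le2^{j+2}$. Apply Proposition~\ref{pro:batch} with budget
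\[
T_j=\big\lceil T\,2^{-(n-j)/(2q)}\big\rceil,\qquad\text{and put}\quad
\gamma_j=2^{jk/q}\rho_n\rho_j^{k-1}.
\]
Given $\bm\Omega$, the scalar error, or the error in a unit direction, has expectation at most $C\gamma_j/T_j$. In the vector case the expected norm is at most $C\gamma_j$. H\"older's inequality and~\eqref{eq:rho} give $\ex\gamma_j\le C2^{-(n-j)/q}$. Summing geometric series yields
\[
\sum_jT_j\le CT,\qquad\sum_j\ex\gamma_j\le C,\qquad\sum_j\frac{\ex\gamma_j}{T_j}\le\frac CT.
\]
The levels $j$ can be run in parallel, so the number of batches is bounded. Every estimate is unbiased given $\bm\Omega$.
\end{proof}

\begin{thm}\label{thm:upper}
For every motif $H$ there is a constant $C$ with the following property. For all $N$, all symmetric $N\times N$ matrices $\bA$ and all $T\ge1$, one can use at most $CT$ products with $\bA$, in at most $C$ batches, to compute $\widehat h$ with
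\[
\ex\widehat h=\hom(H,\bA),\qquad
\ex\big|\widehat h-\hom(H,\bA)\big|\le\frac CT\,\beta_H(\bA).
\]
\end{thm}

\begin{proof}
The bridgeless case is Lemma~\ref{lem:deflate}. Otherwise, use that lemma to obtain independent estimates $\widehat\br_j$ of the vectors in~\eqref{eq:psi}, with $\widehat\br_j=\one$ when $m_j=0$. The number $\Psi(\widehat\br_1,\dots,\widehat\br_\ell)$ is unbiased. Replace the $\br_j$ by their estimates one at a time. The $j$-th change is $\by^\top(\widehat\br_j-\br_j)$, where $\by$ is independent of $\widehat\br_j$ and its norm is controlled by~\eqref{eq:psibound}. Lemma~\ref{lem:deflate} bounds the expected size of each change by $C\beta_H(\bA)/T$.

To estimate $\Psi(\widehat\br_1,\dots,\widehat\br_\ell)$, add to $H^\circ$ a vertex $s$ with a single index. Join it to each $t_j$ by an edge carrying $\widehat\br_j$. The resulting network $K$ is connected and bridgeless, and the desired number is the $1\times1$ matrix $K_{s\to s}$. Proposition~\ref{pro:batch} estimates it without bias. The conditional expected error is at most $CT^{-1}\|\bA\|^{m-m_1-\dots-m_\ell}\prod_j\|\widehat\br_j\|$, whose expectation is at most $C\beta_H(\bA)/T$.
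\end{proof}

The median of $O(\log(1/\delta))$ independent runs has error $\epsilon\beta_H(\bA)$ with probability $1-\delta$. Apart from the products, one run takes $NT^{C}$ arithmetic operations. Indeed, all intermediate tensors have at most that size, and $\Phi(\bL,\dots,\bL)$ can be evaluated by expanding $\bL$ into rank-one terms.

We now show that the rate cannot be improved.

\begin{thm}\label{thm:lower}
Suppose that some piece of $H$ contains a cycle and meets at most two bridges. For every sufficiently small $\epsilon$ there is $N=O(1/\epsilon)$ for which the following holds. Any randomized adaptive algorithm that, for every symmetric $N\times N$ matrix $\bA$, estimates $\hom(H,\bA)$ within $\epsilon\beta_H(\bA)$ with probability at least $2/3$ must use at least $c/\epsilon$ products.
\end{thm}

\begin{proof}
Write $h=\hom(H,\cdot)$, let $r$ be as in~\eqref{eq:ms}, and use the index set $\{0,1,\dots,n\}$, so that $N=n+1$. Assume $n\ge4$.

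\emph{A matrix at which the gradient has large rank.} Let $\one'$ and $\bI'$ be the all-ones vector and the identity on $\{1,\dots,n\}$, padded with zeros. Put
\[
\bw=\be_0+n^{-1/2}\one',\qquad
\bA(\tau)=\bw\bw^\top+\tau\bI'+(1-\tau)\one'\one'^\top/n,\qquad0\le\tau\le1.
\]
Expand $h(\bA(1))$ and $h(\bA(0))$ according to the set $V'$ of vertices that receive a nonzero index, and the set $E'$ of edges inside $V'$ that do not use the summand $\bw\bw^\top$. Each end in $V'$ of an edge outside $E'$ contributes $n^{-1/2}$ in both expansions. The remaining factor is $n^{\kappa}$ for $\tau=1$, where $\kappa$ is the number of components of $(V',E')$, and it is $n^{|V'|-|E'|}$ for $\tau=0$. Now $\kappa\ge|V'|-|E'|$, with strict inequality if $E'$ contains a cycle. So no term is smaller at $\tau=1$ than at $\tau=0$.

Let $(V',E')$ consist of all the leaves together with the piece in the hypothesis. A piece meeting $b$ bridges contributes $n^{1-b/2}$, so this term equals $n^r$ at $\tau=1$. It is at most $n^{r-1}$ at $\tau=0$. Hence $\frac{d}{d\tau}h(\bA(\tau))\ge n^r/2$ for some $\tau$. Call that matrix $\bA_0$, and note that $\|\bA_0\|\le3$.

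The derivative of $\bA(\tau)$ is the projector onto $U=\{\bx:x_0=0,\ \one'^\top\bx=0\}$, which has dimension $n-1$. The gradient $\nabla h(\bA_0)$, taken within the symmetric matrices, is invariant under permutations of $\{1,\dots,n\}$. Its quadratic form on $U$ is therefore a multiple of $\|\bx\|^2$, and
\begin{equation}\label{eq:flat}
\bx^\top\nabla h(\bA_0)\,\bx\ge\tfrac12n^{r-1}\|\bx\|^2\qquad\text{for }\bx\in U.
\end{equation}

\emph{The random input.} Let $\sqrt N\,\bG$ be a standard Gaussian element of the space of symmetric matrices with the Frobenius inner product. The moments of $\|\bG\|$ are bounded uniformly in $N$. Let $\bA=\bA_0+\eta\bG$ with $\eta\le1$. By~\eqref{eq:ms}, multilinearity and the duality between the spectral and trace norms,
\[
\ex\|\nabla h(\bA)-\nabla h(\bA_0)\|_1\le C\eta\,n^r.
\]
Fix a constant $\eta$ for which the right side is at most $n^r/80$ and $\pr[\|\bA\|>4]\le1/10$.

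It suffices to consider a deterministic algorithm that uses at most $n/4$ products. Let $\mathcal F$ be its transcript, and let $\bm\Pi$ project onto the orthogonal complement of its queries. The answers are adaptively chosen linear functions of a Gaussian vector. Thus, given $\mathcal F$, the matrix $\sqrt N\,\bm\Pi\bG\bm\Pi$ is still standard Gaussian among the symmetric matrices supported on the range of $\bm\Pi$, and the rest of $\bG$ is determined; see also~\cite{simchowitz}. Put $\bB=\ex[\nabla h(\bA)\mid\mathcal F]$. Projecting $h(\bA)$ onto the linear functions of this Gaussian, and integrating by parts, gives
\[
\var(h(\bA)\mid\mathcal F)\ge\frac{\eta^2}{N}\|\bm\Pi\bB\bm\Pi\|_F^2.
\]
With probability at least $9/10$ we have $\|\bB-\nabla h(\bA_0)\|_1\le n^r/8$. The intersection of $U$ with the range of $\bm\Pi$ has dimension at least $n/2$. On this event, by~\eqref{eq:flat}, the trace of $\bB$ on the intersection is at least $n^r/4-n^r/8$. Consequently $\|\bm\Pi\bB\bm\Pi\|_F\ge n^r/(8\sqrt N)$, and the conditional standard deviation of $h(\bA)$ is at least $cN^{r-1}$.

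The Carbery--Wright inequality~\cite{carbery} states that a nonzero polynomial $g$ of degree at most $m$ in independent Gaussians satisfies $\pr[|g|\le\delta(\ex g^2)^{1/2}]\le C_0m\delta^{1/m}$, with $C_0$ absolute. Apply it, conditionally on $\mathcal F$, to $h(\bA)$ minus the output. For a small constant $c_1$, the error is at most $c_1N^{r-1}$ with total probability at most $2/10$. When $\|\bA\|\le4$ we have $\beta_H(\bA)\le4^mN^r$. Taking $N=\lfloor c_1/(4^m\epsilon)\rfloor$ therefore limits the probability of success to $3/10$.
\end{proof}

\section{Applications to graphs}\label{sec:graphs}

Let $\operatorname{inj}(H,\bA)$ be the part of $\hom(H,\bA)$ that comes from injective maps. For a simple motif and an adjacency matrix, it is the number of copies of $H$ times the number of automorphisms of $H$. Following~\cite{ghosh}, an \emph{incomplete product} reveals only a random set of entries of $\bA\bx$. We assume that these sets are drawn independently for different products, without regard to the queries, and that each index belongs to each set with probability at least $p$. Arbitrary dependence within one set is allowed.

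\begin{cor}
For every motif $H$, both $\hom(H,\bA)$ and $\operatorname{inj}(H,\bA)$ can be estimated within $\epsilon\beta_H(\bA)$, with probability at least $9/10$, from $O(1/\epsilon)$ complete products or from $O((1/\epsilon+\log N)/p)$ incomplete products.
\end{cor}

\begin{proof}
By M\"obius inversion, $\operatorname{inj}(H,\bA)$ is a fixed linear combination of the counts of the motifs $H'$ obtained by identifying vertices of $H$, with loops and parallel edges retained. We check that $\beta_{H'}\le\beta_H$. Assume $\|\bA\|=1$, so that $\tr\bA^{2k}$ is at least one and nonincreasing in $k$. If $H$ is bridgeless, so is $H'$, and equality holds. If $H'$ has bridges, each of its leaves contains the image of a different leaf of $H$, which gives the inequality. If only $H$ has bridges, then $\tr|\bA|^m\le(\tr\bA^{2m_1}\tr\bA^{2m_2})^{1/2}$ by Cauchy--Schwarz. Theorem~\ref{thm:upper} and Markov's inequality now give the claim for complete products.

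For incomplete products, encode each batch of input vectors with an erasure code, in the spirit of~\cite{yang}. In place of $b$ vectors, submit $b'$ linear combinations of them such that any $b$ of the coefficient vectors are independent. A row that is observed $b$ times is then recovered for the whole batch. If $b'p\ge2b$, Chernoff's bound shows that a given row fails with probability at most $e^{-b'p/8}$. There are only $C$ batches, so $b'=O((b+\log N)/p)$ suffices for all rows and all batches.
\end{proof}

The guarantee is a relative one whenever the count is comparable to $\beta_H$. For example, suppose that $H$ is bridgeless, $\bA$ is entrywise nonnegative, and $A_{ii}\ge\|\bA\|/\kappa$ for all $i$. The constant assignments then give $\hom(H,\bA)\ge\kappa^{-m}\beta_H(\bA)$. This applies with $\kappa=3$ to $\bA=(\bI+\mathcal L)^{-1}$, where $\mathcal L$ is the normalized Laplacian of any graph.

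For an unweighted graph and a dense motif, $\beta_H$ can be far larger than the count, because adding an edge to the motif can only decrease the count. When the motif has a Hamiltonian cycle, as cliques do, the other edges can be removed from the scale at the price of the Monte Carlo rate.

\begin{pro}\label{pro:clique}
Let $\bA$ have entries in $[0,1]$, and let $H$ have a Hamiltonian cycle on $k\ge3$ vertices. Put $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$. There is an unbiased estimate of $\hom(H,\bA)$ that uses at most $6k$ products and has variance at most $\sqrt6\,\|\bA^a\|_F^2\|\bA^b\|_F^2$.
\end{pro}

\begin{proof}
Discard zero rows, and draw a standard Gaussian $N\times6$ matrix $\bG$. Choose $i$ with probability proportional to $\pi_i=\|\be_i^\top\bA^a\bG\|\,\|\be_i^\top\bA^b\bG\|$. Compute $\bA^j\be_i$ for $j\le k$, and output zero if $[\bA^k]_{ii}=0$. Otherwise sample a closed walk of length $k$ from $i$, with probability proportional to its weight. This can be done step by step, reading one column of $\bA$ at each step. Those columns also contain the weights of the remaining edges of $H$; let $\theta\in[0,1]$ be their product. The output $\theta[\bA^k]_{ii}\sum_j\pi_j/\pi_i$ is unbiased.

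Put $\alpha_i=\|\bA^a\be_i\|\,\|\bA^b\be_i\|$, so that $[\bA^k]_{ii}\le\alpha_i$. A chi variable with six degrees of freedom has $\ex\chi^4=48$ and $\ex\chi^{-4}=1/8$. H\"older's inequality thus gives $\ex[\pi_j/\pi_i]\le\sqrt6\,\alpha_j/\alpha_i$. The second moment of the output is at most
\[
\sum_{i,j}\alpha_i^2\,\ex[\pi_j/\pi_i]\le\sqrt6\Big(\sum_i\alpha_i\Big)^2\le\sqrt6\,\|\bA^a\|_F^2\|\bA^b\|_F^2.\qedhere
\]
\end{proof}

In particular, $O(1/\epsilon^2)$ products count the four-cliques of any graph within $\epsilon\tr\bA^4$, that is, within an $\epsilon$ fraction of its number of closed walks of length four.

\section{Conclusion}\label{sec:conclusion}

Every motif count can be estimated from a number of matrix-vector products that does not depend on the dimension. At the spectral scale $\beta_H$, the rate $O(1/\epsilon)$ known for traces holds for all motifs, and it is optimal for all motifs of minimum degree at least two.

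Several questions are not settled here. Our constants grow at least exponentially with the number of independent cycles of the motif, and we have not tested the algorithm numerically. Theorem~\ref{thm:lower} does not cover motifs in which every piece with a cycle meets three or more bridges, such as a triangle with three pendant edges, and faster rates may hold for them. The lower bound also uses real weights, as it must in exact arithmetic, where a single product determines a $0/1$ matrix. Finally, we do not know whether cliques can be counted at the scale of Proposition~\ref{pro:clique} with $O(1/\epsilon)$ products.

\begin{thebibliography}{99}
\bibitem{avron} H. Avron. Counting triangles in large graphs using randomized matrix trace estimation. In \emph{Workshop on Large-scale Data Mining: Theory and Applications}, 2010.
\bibitem{bekas} C. Bekas, E. Kokiopoulou and Y. Saad. An estimator for the diagonal of a matrix. \emph{Appl. Numer. Math.}, 57:1214--1229, 2007.
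\bibitem{bergh} J. Bergh and J. L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.
\bibitem{carbery} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.
\bibitem{dobra} A. Dobra, M. Garofalakis, J. Gehrke and R. Rastogi. Processing complex aggregate queries over data streams. In \emph{SIGMOD}, 2002.
\bibitem{dong} S.-J. Dong and K.-F. Liu. Stochastic estimation with $Z_2$ noise. \emph{Phys. Lett. B}, 328:130--136, 1994.
\bibitem{ghosh} S. Ghosh, L. Horesh, V. Kalantzis, Y. Lu, T. Nowicki and S. Ubaru. Counting triangles of graphs via randomized trace estimation with incomplete matrix-vector products. arXiv:2606.22629, 2026.
\bibitem{halko} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53:217--288, 2011.
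\bibitem{hutchinson} M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Comm. Statist. Simulation Comput.}, 19:433--450, 1990.
\bibitem{jiang} S. Jiang, H. Pham, D. P. Woodruff and Q. Zhang. Optimal sketching for trace estimation. In \emph{NeurIPS}, 2021.
\bibitem{kane} D. M. Kane, K. Mehlhorn, T. Sauerwald and H. Sun. Counting arbitrary subgraphs in data streams. In \emph{ICALP}, 2012.
\bibitem{hutchpp} R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. In \emph{SOSA}, 2021.
\bibitem{milo} R. Milo, S. Shen-Orr, S. Itzkovitz, N. Kashtan, D. Chklovskii and U. Alon. Network motifs: simple building blocks of complex networks. \emph{Science}, 298:824--827, 2002.
\bibitem{mingo} J. A. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.}, 262:2272--2288, 2012.
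\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{peltonen} S. Peltonen, H. \c{C}. Bilgi and K. Atasu. Random probing for structural self-interactions in graph neural networks. arXiv:2610.18164, 2026.
\bibitem{simchowitz} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\bibitem{sun} X. Sun, D. P. Woodruff, G. Yang and J. Zhang. Querying a matrix through matrix-vector products. arXiv:1906.05736, 2019.
\bibitem{yang} Y. Yang, P. Grover and S. Kar. Coding method for parallel iterative linear solver. arXiv:1706.00163, 2017.
\end{thebibliography}

\end{document}
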